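# Abstention Collapse Can Outlast a Lookup Table: The Escape Exponent of Error-Penalized Policy Gradient in Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with the rule $(+1,-\lambda,0)$ can drive a model to refuse everything, including questions it can answer. Che et al. (2026) established this for a four-parameter gate, under hypotheses checked along the run, and found the collapse temporary. We determine how long it lasts in a wide neural network. Prompts are uniform on $\{\pm1\}^d$, and whether the model knows the answer depends on $k$ coordinates. For a large penalty and any monotone set of known prompts, the infinite-width flow escapes at time $\exp(\Theta(d^{\tau}))$. Here $\tau$ is the least $j$ for which no $j$-wise uniform distribution has the unknown prompts as its support. A conjunction of $k$ literals is linearly separable, yet it takes time $\exp(\Theta(d^{k-1}))$. The same network trained on a confidence score needs $O(d)$, and a lookup table needs $O(2^d)$. The lower bound holds for a ReLU network of polynomial width, with all weights trained on sampled rollouts and no hypothesis on the trajectory. It survives a KL anchor of strength $\beta$ up to time $\exp(\Omega(1/\beta))$. For GRPO, and for every $\lambda\ge1$, it holds for conjunctions with exponent $k/2-O(\sqrt k)$.

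## 1 Introduction

A model that has learned to refuse must unlearn it from the few answers it still gives. Kalai et al. (2025) propose to curb hallucination by paying $+1$ for a correct answer, $-\lambda$ for an error and $0$ for abstaining. The optimal response is Chow's rule: answer when the probability of being right exceeds $t^*=\lambda/(1+\lambda)$ (Chow, 1970). Che et al. (2026) showed that a gradient learner can instead collapse to total refusal, and that the KL anchor saturates together with the reward gradient.

Their gate has four parameters. They attribute the length of its plateau to a bounded readout, and they leave gates without a bias coordinate open. One might therefore hope that a large network, able to represent Chow's rule exactly, recovers quickly. We show that it can take far longer than learning every prompt separately, and we identify the quantity that sets the delay.

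**The mechanism in one derivative.** Write the gate logit as its mean plus a profile $f$. Once the mean is very negative, prompt $x$ is answered with probability nearly proportional to $e^{f(x)}$. If $B$ is the set of prompts the model gets wrong, its errors have the distribution $\nu_f\propto e^f\mathbf 1_B$. For each Fourier character $\chi_T$,

$$\frac{\partial}{\partial\hat f(T)}\log\mathbb E[e^f\mathbf 1_B]=\mathbb E_{\nu_f}[\chi_T].\tag{1}$$

A large penalty makes training minimize $\mathbb E[e^f\mathbf 1_B]$, and a wide network fits low degrees first. By (1), the fit at degree $j$ stops when $\nu_f$ is $j$-wise uniform, so that the errors look like random prompts on any $j$ coordinates. Further progress needs degree $j+1$, which moves $d^{j+1}$ times more slowly than the mean logit. Meanwhile the mean logit keeps falling, and each unit it loses slows training by a factor $e$.

**Contributions.**

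1. **Trap.** A static condition on the task forces a trained network to answer every prompt at rate $\Theta(1/t)$ until time $\exp(\Omega(\min\{d^{j+1},1/\beta\}))$ (Theorem 1).
2. **Exponent.** For large penalties we prove an upper bound that matches for every halfspace and every monotone set of known prompts (Theorem 2).
3. **Permanence.** A linear readout that can represent Chow's rule may never escape (Corollary 2).
4. **Repair.** A confidence report avoids the delay when its score is differentiated directly. A sampled report collapses under every score that has a unique best constant response (Propositions 3 and 4).

For a conjunction of $k\ge3$ literals and $\beta=0$, the results compare as follows.

| Learner | Time to beat total refusal |
|---|---|
| Wide network, differentiated log score | $O(d)$ |
| Lookup table, penalty rule | $O(2^d)$ |
| Wide network, any $\lambda\ge1$, or GRPO | $\exp(\Omega(d^{\,k/2-1.2\sqrt k}))$ |
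| Wide network, large $\lambda$ | $\exp(\Theta(d^{k-1}))$ |
| Linear readout, large $\lambda$ | never |

## 2 Setting

Prompts $x$ are uniform on $\{\pm1\}^d$. A *junta* is a function of the first $k$ coordinates, where $k$ is fixed and $d$ is large. The probability $q(x)$ that the model's answer is correct is a junta.

**The network.** The model answers with probability $\sigma(v_\theta(x))$, where $\sigma$ is the logistic function and

$$v_\theta=v_0+N_\theta-N_{\theta_0},\qquad N_\theta(x)=\frac1{\sqrt W}\sum_{l=1}^W\alpha_l\,\mathrm{relu}\langle w_l,\tilde x\rangle,\qquad \tilde x=\frac{(x/\sqrt d,\,1)}{\sqrt2}.$$

Initially the $w_l$ are standard Gaussian and the $\alpha_l$ are random signs, all independent. Both layers are trained. The base logit $v_0$ is any fixed constant.

**The estimator.** Step $n$ draws a prompt $x_n$. Put $v=v_{\theta_n}(x_n)$ and $p=\sigma(v)$. The step samples $G$ decisions $A_i\sim\mathrm{Bern}(p)$ and correctness bits $Y_i\sim\mathrm{Bern}(q(x_n))$, all independent. The advantages $\hat A_i$ are any fixed functions of these bits. The update is

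$$\theta_{n+1}=\theta_n+\eta\,\xi_n\nabla v_{\theta_n}(x_n),\qquad \xi_n=\frac1G\sum_i\hat A_i(A_i-p)-\beta\sigma'(v)(v-v_0).\tag{2}$$

The last term is the gradient of the KL anchor. The mean of the first term is a polynomial in $p$ that vanishes at $0$ and $1$. Hence the mean of $\xi_n$ at prompt $x$ is

$$a(v,x)=\sigma'(v)\big[M(\sigma(v),x)-\beta(v-v_0)\big],$$

where $M$ is a polynomial in $p$ and a junta in $x$. We call $m=M(0,\cdot)$ the *margin*.

For the unbiased estimators REINFORCE and RLOO, $M=m=(1+\lambda)q-\lambda$. For GRPO (Shao et al., 2024) with $G\ge2$ and $q\in\{0,1\}$, the first term of $\xi_n$ is $2q-1$ times the empirical standard deviation of the $A_i$. So $M=\omega(p)(2q-1)$ with $\omega>0$ on $[0,1]$. This is the effective penalty of one found by Che et al.

**The kernel flow.** Let $K$ be the network's infinite-width tangent kernel, acting by $Kg(x)=\mathbb E_{x'}[K(x,x')g(x')]$. Its eigenvalue on characters of degree $j$ is $\kappa_j\asymp d^{-j}$ (Lemma A.1). With time $t=\eta n$, the infinite-width, small-step limit of (2) is

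$$\dot v=Ka(v),\qquad v(0)\equiv v_0.\tag{3}$$

For comparison, a lookup table has the identity kernel. Its unanchored flow $\dot v=2^{-d}\sigma'(v)m$ moves every logit the right way on the time scale $2^d$.

**Standing assumption.** **(B1)**: $\mathbb E\,M(p,\cdot)<0$ for all $p\in[0,1]$. For unbiased estimators this is the condition $\mathbb Eq<t^*$ of Che et al. Constants $c,C>0$ may depend on $k,q,v_0,j$ and the advantage rule, but never on $d,\beta,\eta$ or $W$.

## 3 Anatomy of the Trap

We first define the trap statically. We then show that training stays in it, and finally bound the time to leave. All proofs are in the appendix.

### 3.1 Low Degrees Cannot See the Way Out

Let $V_j$ be the space of mean-zero juntas of degree at most $j$. Define

$$D(f)=-\mathbb E[me^f],\qquad Q_f(g)=-\mathbb E[me^fg^2].$$

The functional $D$ is the tilted drift of Che et al. It is positive while the answers still being given lose reward on average.

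We say that **degree $j$ traps** if there is a bounded open neighborhood $\Omega$ of $0$ in $V_j$ such that:

- $D>D(0)$ on $\partial\Omega$;
- for each $f\in\overline\Omega$, the form $Q_f$ is positive definite on juntas of degree at most $j$.

This condition does not involve $d$ or the trajectory. Under (B1), degree $0$ always traps, because $V_0=\{0\}$.

Now let $q=\mathbf 1_S$, where the known set $S\subset\{\pm1\}^k$ and its complement $B$ are nonempty. A distribution is *$j$-wise uniform* if all its marginals on $j$ coordinates are uniform. Define

$$\begin{aligned}\tau&=\min\{j:\text{no $j$-wise uniform distribution has support exactly }B\},\\ \tau_-&=\min\{j:\text{some nonzero }f\in V_j\text{ is}\le0\text{ on }B\}.\end{aligned}$$

By Stiemke's theorem of the alternative, $\tau$ is the least $j$ for which some $f\in V_j$ is nonpositive on $B$ and negative somewhere on $B$. Thus $1\le\tau_-\le\tau\le k$.

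**Proposition 1 (Which degrees trap).** *Let $m$ be a positive multiple of $\mathbf 1_S-\lambda\mathbf 1_B$.*

*(a) If $\lambda\ge\lambda_0(S)$, every degree $j<\tau_-$ traps.*

*(b) Degree $j$ traps whenever $(1+1/\lambda)\Pr(S)\sum_{i\le j}\binom ki\le\frac18$.*

For a conjunction, $\Pr(S)=2^{-k}$. Hoeffding's inequality then gives (b) for all $j\le k/2-1.2\sqrt k$ and all $\lambda\ge1$. This includes GRPO, whatever its nominal penalty.

**Proposition 2 (Values of the exponent).**

*(a) If $S$ is monotone after flipping some coordinates, then $\tau_-=\tau$. This covers every halfspace.*

*(b) For a conjunction of $k\ge2$ literals, $\tau_-=\tau=k-1$.*

*(c) For every $S$, $\tau_-\ge\frac12\log\frac1{4\Pr(S)}$.*

By (c), a small known set has a large exponent however simple its shape.

### 3.2 The Trap Law for a Trained Network

**Theorem 1 (Trap law).** *Assume (B1), and suppose that degree $j$ traps. Let $d\ge C$, $0\le\beta\le c$, $W\ge d^{6j+16}$ and $0<\eta\le d^{-3j-6}$. With probability at least $1-C/d$, the iterates (2) satisfy*

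$$\frac c{1+\eta n}\le\sigma(v_{\theta_n}(x))\le\frac C{1+\eta n}\quad\text{for all }x,\qquad \mathbb E[\sigma(v_{\theta_n})\,m]<0,\tag{4}$$

*simultaneously for all $n$ with*

$$\eta n\le\exp\big(c\min\{d^{j+1},1/\beta\}\big).$$

*The flow (3) obeys the same bounds with $t$ in place of $\eta n$.*

*Proof idea.* Use the fall of the mean logit as a clock. On this clock $D(f)$ is almost decreasing, which confines the low-degree part of $f$ to $\Omega$. The high-degree part moves at speed $O(d^{-j-1})$. Positivity of $Q_f$ means that perturbations can grow only at that same slow rate, up to terms with bounded integral. This is why polynomial width suffices over an exponentially long run. ∎

The bound (4) is uniform over prompts. After constant time, greedy decoding therefore refuses every prompt until the window ends.

**Corollary 1 (Tuning the penalty does not help).** *Take an unbiased estimator, any $\lambda$ with $t^*\ne\mathbb Eq$, and the parameters of Theorem 1 for $j=0$. With probability at least $1-C/d$, until time $\exp(c\min\{d,1/\beta\})$, the policy is within $C/(1+t)$ of a constant policy on every prompt. It refuses everything if $\mathbb Eq<t^*$, and answers everything if $\mathbb Eq>t^*$.*

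**Corollary 2 (Collapse can be permanent).** *Replace the network by the linear readout $v_0+\langle\theta,\tilde x\rangle$, started at $\theta=0$, and let $\beta=0$. If (B1) holds and degree $1$ traps, the flow satisfies (4) for all time.*

Corollary 2 applies to conjunctions with $k\ge3$ and large $\lambda$, and to those with $k\ge7$ and any $\lambda\ge1$. In both cases the readout can represent Chow's rule.

### 3.3 The Exponent Is Exact

Let $T_{\rm esc}$ be the first time at which the mean reward of the flow (3) reaches zero, the score of total refusal.

**Theorem 2 (Escape law).** *Let $q=\mathbf 1_S$ and $\beta=0$, with an unbiased estimator and a fixed $\lambda\ge\lambda_0(S)$. For all large $d$,*

$$\exp(c\,d^{\tau_-})\le T_{\rm esc}\le\exp(C\,d^{\tau}).$$

*In particular, $\log T_{\rm esc}=\Theta(d^\tau)$ for every halfspace and every monotone $S$. For a conjunction of $k\ge2$ literals, $\log T_{\rm esc}=\Theta(d^{k-1})$.*

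*Proof idea.* The lower bound combines Theorem 1 with Proposition 1(a). For the upper bound, we show that the gradient of $D$ along $V_\tau$ is bounded away from zero on the unbounded region the flow can reach. The mean logit then falls by only $O(d^\tau)$ before $D$ vanishes. ∎

## 4 The Repair Must Not Be Sampled

Che et al. propose to answer always, train a confidence report, and threshold it at deployment. A standard convexity argument shows that this is fast in our setting.

**Proposition 3 (A differentiated report is fast).** *Let $q=\mathbf 1_S$, and suppose a junta of degree $r$ is positive on $S$ and negative on $B$. Train the report $\sigma(z)$ on the log score, $\dot z=K(q-\sigma(z))$, from a constant. For all $t\ge Cd^r$, thresholding it at $t^*$ gives Chow's rule on every prompt.*

They leave verbalized confidence untested. There the report is sampled and trained by policy gradient, as in Damani et al. (2025). To cover this case, let $\mathcal Y$ be any finite set of complete responses, such as refusals and answers paired with confidence levels. Let the expected reward $r_y(x)$ of each response be a junta. The policy is $\pi=\mathrm{softmax}(z)$, started and anchored at $z=0$. One wide network with a shared hidden layer and independently initialized output weights gives the flow

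$$\dot z_y=K\Big[\pi_y\sum_{y'}\pi_{y'}\big((r_y-\beta z_y)-(r_{y'}-\beta z_{y'})\big)\Big].\tag{5}$$

**Proposition 4 (A sampled report collapses).** *Suppose $\mathbb Er_y$ has a unique maximizer $*$, and let the constants depend on $r$. For $d\ge C$ and $\beta\le c$, the flow (5) satisfies $1-\pi_*(x)\le C/(1+t)$ for all $x$ and all $t\le\exp(c\min\{d,1/\beta\})$.*

The rewards here are arbitrary, so neither properness nor a correctness bonus prevents this collapse.

## 5 Related Work

The closest work is Che et al. (2026). The collapse, the tilted drift, the saturating anchor and the report-level repair are theirs. Their $1/t$ law has logarithmic slack and uses hypotheses measured on the run, and their delay bound is exponential in the gain a bounded readout must accumulate. Chen and Li (2026) and Bottman and Oblomkov (2026) study the race between improving answers and suppressing them. The latter also observe that a linear probe still reads the truth after a collapse.

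Earlier lower bounds for policy gradient use long horizons (Li et al., 2021), small initial reward variance (Razin et al., 2024), poor base coverage (Mousavi-Hosseini and Erdogdu, 2026), or competition among responses in a tabular policy (Huang et al., 2026). Linear softmax policies can fail to converge (Lin et al., 2025), and *Solvable Yet Lost* (2027) studies permanent loss of prompts under binary rewards. Our instances have one step, two actions, a base that may be uniform, and a fully expressive network. We know of no earlier characterization of the delay in terms of the target function. Early harm to a minority class is also known in supervised learning (Francazi et al., 2023).

Several tools are borrowed. The linearization follows Jacot et al. (2018), Du et al. (2019) and Chizat et al. (2019), and the spectrum on the cube follows Yang and Salman (2019). Identity (1) is the duality behind information projection (Csiszár, 1975), which plays a similar decorrelating role in boosting (Kivinen and Warmuth, 1999). Testing a gradient against the current iterate is a device from margin analyses (Lyu and Li, 2020). Supporting a $j$-wise uniform distribution is also the criterion that governs the refutation of random constraint satisfaction problems (Allen et al., 2015; Kothari et al., 2017).

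## 6 Limitations and Conclusion

**Scope of the model.** The network is in the kernel regime, prompts are uniform on the cube, and the optimizer is plain gradient ascent. Feature learning or Adam may change the exponent. Answer quality is fixed in Theorems 1 and 2. We make no claim about the size of the constants in language models.

**Scope of the upper bound.** It concerns the unanchored infinite-width flow at a large penalty. For some non-monotone sets, such as parities, $\tau_-<\tau$, and Theorem 2 then gives only the two bounds.

**Conclusion.** Under an error penalty, a policy reweights its own training data until its errors carry almost no low-degree signal. The first degree at which this is impossible sets the exponent of the escape time. That degree can be arbitrarily large even when a linear probe separates what the model knows from what it does not.

## A Notation and Two Standard Lemmas

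We write $\|\cdot\|$ for the $L^2$ norm, and $g_{\le j}$, $g_{>j}$ for the parts of $g$ of low and high Fourier degree. On juntas, $\|\cdot\|$ and $\|\cdot\|_\infty$ are equivalent with constants depending only on $k$. Put $\|g\|_K^2=\sum_T\hat g(T)^2/\kappa_{|T|}$. Since $K(x,x)=1$,

$$\|g\|\le\|g\|_\infty\le\|g\|_K,\qquad \|K(\cdot,x)\|_K=1,\qquad \langle g,Kh\rangle_K=\mathbb E[gh].$$

**Lemma A.1 (Spectrum).** *For fixed $j$ and large $d$, $\kappa_j\ge cd^{-j}$ and $\max_{i\ge j}\kappa_i\le Cd^{-j}$. The operator $K$ preserves juntas.*

*Proof.* With $\rho=\langle\tilde x,\tilde x'\rangle=(1+\langle x,x'\rangle/d)/2$, the kernel is

$$K=\frac{\sqrt{1-\rho^2}+2\rho(\pi-\arccos\rho)}{2\pi}.$$

Its Taylor coefficients in $\rho$ are nonnegative, and infinitely many are positive. Hence $K=\sum_nb_n(\langle x,x'\rangle/d)^n$ with every $b_n>0$. The characters are eigenfunctions, with

$$\kappa_{|T|}=\sum_nb_n\,\mathbb E\big[((x_1+\dots+x_d)/d)^n\chi_T\big].$$

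All terms are nonnegative, and the term $n=j$ gives $\kappa_j\ge b_jj!/d^j$. The trace is $1$, so $\kappa_i\le1/\binom di$. Finally, let $|T|=i$ with $1,2\notin T$. Since $1-x_1x_2$ vanishes unless $x_1+x_2=0$,

$$\kappa_i-\kappa_{i+2}=\sum_nb_n\,\mathbb E\big[((x_3+\dots+x_d)/d)^n\chi_T\big]\ge0.$$

So $\max_{i\ge j}\kappa_i=\max(\kappa_j,\kappa_{j+1})$. ∎

**Lemma A.2 (Linearization).** *Let $R\ge1$ and $W\ge CR^2(d+\log W)$. With probability at least $1-Ce^{-d}$ over $\theta_0$, every sequence $\theta_{s+1}=\theta_s+\zeta_s\nabla v_{\theta_s}(x_s)$ with $\sum_{s<n}|\zeta_s|\le R$ satisfies*

$$\Big\|v_{\theta_n}-v_0-\sum_{s<n}\zeta_sK(\cdot,x_s)\Big\|_\infty\le\frac{CR^2(d+\log W)}{\sqrt W}.$$

*Proof.* Put $A=C\sqrt{d+\log W}$ and $\varrho=2AR/\sqrt W\le1$. Apply Gaussian tails and the inequalities of Hoeffding and Bernstein, with a union bound over prompts and pairs of prompts. With the stated probability, at initialization:

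- all preactivations have modulus at most $A$;
- for each prompt, at most a fraction $C\varrho$ of them have modulus at most $\varrho$;
- the empirical tangent kernel is entrywise within $C\sqrt{d/W}$ of $K$.

While every $\alpha_l$ and $w_l$ is within $\varrho$ of its initial value, step $s$ moves each by at most $2A|\zeta_s|/\sqrt W$. By induction they remain in this convex set. Inside it, only the neurons in the second item can change activation. So for any $\theta,\theta'$ in it,

$$|\langle\nabla v_\theta(x),\nabla v_{\theta'}(x')\rangle-K(x,x')|\le CA\varrho.$$

Integrate along each step and sum. ∎

## B Proofs of the Static Results

**Proof of Proposition 1.** Trapping is unaffected by positive scaling, so take $m=\mathbf 1_S-\lambda\mathbf 1_B$. Write $Z_E(f)=\mathbb E[e^f\mathbf 1_E]$, so that $D=\lambda Z_B-Z_S$.

(a) Every nonzero $f\in V_j$ is positive somewhere on $B$. By compactness, $\max_Bf\ge c\|f\|$. Hence $\Omega=\{f\in V_j:Z_B(f)<2\}$ is a bounded open neighborhood of $0$, independent of $\lambda$. On its boundary, $D\ge2\lambda-C>\lambda\ge D(0)$ for large $\lambda$.

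Suppose a junta $g$ of degree at most $j$ vanishes on $B$. Then one of $\pm(g-\mathbb Eg)\in V_j$ is nonpositive on $B$, so $g$ is constant and therefore zero. It follows that $Q_f(g)\ge(c\lambda-C)\|g\|^2$ on $\overline\Omega$, with $c,C$ independent of $\lambda$.

(b) Let $N=\sum_{i\le j}\binom ki$. Juntas of degree at most $j$ satisfy $\|g\|_\infty^2\le N\|g\|^2$. Take $\Omega=\{f\in V_j:\|f\|^2<1/N\}$, so that $|f|\le1$ on $\overline\Omega$. We have $-m/\lambda=1-(1+1/\lambda)\mathbf 1_S$, and $e^y\ge1+y+y^2/e$ for $y\ge-1$. On $\partial\Omega$ and on $\overline\Omega$ respectively,

$$\frac{D(f)-D(0)}\lambda\ge\frac1{eN}-\frac{e-1}{8N}>0,\qquad \frac{Q_f(g)}\lambda\ge\Big(\frac1e-\frac e8\Big)\|g\|^2.$$

The last coefficient is positive because $e^2<8$. ∎

**Proof of Proposition 2.** (a) Assume $S$ is closed upward. Let $f\in V_j$ be nonzero and nonpositive on $B$. If $f$ is negative somewhere on $B$, then $\tau\le j$. Otherwise expand $f$ in the monomials $y^T=\prod_{i\in T}(1+x_i)/2$, and take a minimal $T$ with nonzero coefficient. Then $f$ is nonzero at the point whose positive coordinates are $T$, so that point lies in $S$. Thus $y^T$ vanishes on $B$, and $y^T-2^{-|T|}\in V_j$ is negative on $B$.

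(b) Take $S=\{\mathbf 1\}$. The function $\sum_{0<|T|<k}\chi_T$ equals $-1-\chi_{[k]}$ on $B$, so $\tau\le k-1$. Conversely, let $f\in V_{k-2}$ be nonpositive on $B$. For $|T|\ge k-1$ we have $\mathbb E[f(1-\chi_T)]=0$, and the integrand is nonpositive. So $f=0$ wherever such a $\chi_T$ equals $-1$. These sets cover $B$, because $x_i=\chi_{[k]}\chi_{[k]\setminus i}$. As $f$ has mean zero, $f=0$.

(c) A nonconstant polynomial of degree at most $j$ on the cube exceeds its mean with probability at least $\frac14e^{-2j}$ (O'Donnell, 2014, Theorem 9.24). A witness for $\tau_-$ can exceed its mean only on $S$. ∎

## C Proof of Theorem 1 (Trap Law)

**(Admissible logits.)** Choose $\delta\in(0,1)$ so that the following hold for every function $\varphi$ on $\{\pm1\}^d$, with distances in the sup norm.

- (i) If $\varphi$ is within $2\delta$ of $\overline\Omega$, then $Q_\varphi(g)\ge\delta\|g\|^2$ for all $g$ on $\{\pm1\}^d$ of degree at most $j$. In particular $D(\varphi)\ge\delta$.
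- (ii) If $\varphi$ is within $\delta$ of $\partial\Omega$, then $D(\varphi)\ge D(0)+\delta$.

Both follow from compactness and continuity. For (i), first take $\varphi\in\overline\Omega$ and condition on the last $d-k$ coordinates.

Next choose $H>|v_0|$ large, then $\varepsilon$ small, and finally $d$ large and $\beta\le\varepsilon$ small. Put

$$U=\varepsilon\min\{d^{j+1},1/\beta\},\qquad \bar v(u)=v_0-\kappa_0u.$$

Call $v=\bar v(u)+\varphi$ *admissible at* $u\in[0,U]$ in either of two cases: $\|\varphi\|_\infty\le2\delta$; or $\bar v(u)\le-H$ and $\varphi$ is within $2\delta$ of $\overline\Omega$. Then $\beta|v-v_0|\le C\varepsilon$. With $\ell(v,x)=-\int_{-\infty}^va(y,x)\,dy$, direct expansion gives

$$\begin{gathered}a=e^v[m-\beta(v-v_0)]+O(e^{2v}),\\ \partial_va=a+O(\beta e^v+e^{2v}),\qquad \ell=-a+O(\beta e^v+e^{2v}).\end{gathered}\tag{6}$$

Admissible logits also satisfy

$$-\mathbb Ea(v)\asymp e^{\bar v},\qquad \mathbb E[\sigma(v)m]<0.\tag{7}$$

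In the first case, $\mathbb Ea=\sigma'(\bar v)(\mathbb EM(\sigma(\bar v),\cdot)+O(\delta+\varepsilon))$ and $\mathbb E[\sigma(v)m]=\sigma(\bar v)(\mathbb Em+O(\delta))$. So (B1) gives (7) for small $\delta$. In the second case, both expectations equal $-e^{\bar v}(D(\varphi)+O(\varepsilon+e^{-H}))$, and (i) applies.

Define the signed density $\mu(v)=a(v)/\mathbb Ea(v)$. It has mean one and $\|\mu\|_\infty\le C$. The constants so far, and those in the next step, do not depend on $H$ or $\varepsilon$.

**(The flow stays trapped.)** On the clock $du=-\mathbb Ea\,dt$, the flow (3) becomes

$$dv^\circ/du=-K\mu(v^\circ).$$

Thus $v^\circ=\bar v(u)+f(u)$, where $f$ is a mean-zero junta. We claim that on $[0,U]$ the function $f$ stays within $\delta$ of $\overline\Omega$, and that $\|f\|_\infty\le\delta$ while $\bar v\ge-H$.

As long as the claim holds, Lemma A.1 gives

$$\|f\|_\infty\le Cu/d,\qquad \|f_{>j}\|_\infty\le Cu/d^{j+1}\le C\varepsilon<\delta.\tag{8}$$

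So $\|f\|_\infty=O(H/d)$ until $\bar v=-H$. From then on, consider $F(\bar v,f)=e^{-\bar v}\,\mathbb E\,\ell(\bar v+f)$. Its gradient in $f$ is a positive multiple of $\mu$, so the motion of $f$ cannot increase $F$. By (6),

$$\partial_{\bar v}F=O(\beta+e^{\bar v}),\qquad F=D(f)+O(\varepsilon+e^{-H}).$$

Integrating, we obtain

$$D(f(u))\le D(0)+C(\varepsilon+e^{-H}+H/d)<D(0)+\delta.$$

By (ii) and (8), $f_{\le j}$ cannot reach $\partial\Omega$. The claim follows by continuity.

Now (7) gives $1+t\asymp e^{\kappa_0u}$, which proves the theorem for the flow. Moreover, every logit within $\delta$ of $v^\circ(u)$ is admissible at $u$. We call this convex set the *tube* at $u$. On it, $\mu$ is $C$-Lipschitz in the sup norm.

**(Perturbations grow slowly.)** From here on, constants may depend on $H$ and $\varepsilon$. Let $v$ be in the tube, let $g$ be any function, and put $g_\mu=\mathbb E[\mu g]$. By (6), the derivative $\mu'(v)$ satisfies

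$$\begin{aligned}\mathbb E[g\,\mu'(v)g]&=\frac{\mathbb E[g^2\partial_va]}{\mathbb Ea}-\frac{\mathbb E[ga]\,\mathbb E[g\,\partial_va]}{(\mathbb Ea)^2}\\&=\mathbb E[\mu(g-g_\mu)^2]+O\big((\beta+e^{\bar v})\|g\|^2\big).\end{aligned}$$

Suppose $\bar v\le-H$. Then (i) and (6) give $\mathbb E[\mu h^2]\ge c\|h\|^2$ for all $h$ of degree at most $j$. Writing $g-g_\mu=h+g_{>j}$,

$$\mathbb E[\mu(g-g_\mu)^2]\ge c\|h\|^2-C\|h\|\|g_{>j}\|-C\|g_{>j}\|^2\ge-C\|g_{>j}\|^2.$$

Lemma A.1 bounds $\|g_{>j}\|^2$ by $Cd^{-j-1}\|g\|_K^2$. When $\bar v>-H$, we use the trivial lower bound $-C\|g\|^2$. In both cases,

$$\mathbb E[g\,\mu'(v)g]\ge-L(u)\|g\|_K^2,\qquad L(u)=C\big(d^{-j-1}+\beta+e^{\bar v(u)}\big),\qquad \int_0^UL\le C.\tag{9}$$

**(Sampling and finite width.)** Write $v_n=v_{\theta_n}$, and set $u_0=0$, $u_{n+1}=u_n-\eta\,\mathbb Ea(v_n)$, where $\mathbb E$ averages over prompts. Let $N$ be the first $n$ at which $u_n>U-1$ or $\|v_n-v^\circ(u_n)\|_\infty>\delta/2$. For $n<N$, (7) gives

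$$u_{n+1}-u_n\asymp\eta e^{\bar v(u_n)}.\tag{10}$$

So $N$ is a bounded stopping time, and $u_N\le U$.

For $n<N$ we have $|\xi_n|\le C$. The mean of $|A_i-p|$ is at most $2p$, so the conditional mean of $|\xi_n|$ is at most $Ce^{\bar v(u_n)}$. By (10), the sums $\sum_{n<N}\eta|\xi_n|$ and $\sum_{n<N}\eta^2\xi_n^2$ have expectations at most $CU$ and $C\eta U$.

Apply Markov's inequality to the first sum, and Doob's inequality to the Hilbert-space martingale below. With probability at least $1-C/d$,

$$\sum_{n<N}\eta|\xi_n|\le d^{j+2},\qquad \max_{n\le N}\Big\|\eta\sum_{s<n}\big(\xi_sK(\cdot,x_s)-Ka(v_s)\big)\Big\|_K\le d^{-j-2}.$$

The second failure probability is at most $C\eta Ud^{2j+4}\le C/d$. Put $\tilde v_n=v_0+\eta\sum_{s<n}Ka(v_s)$. Lemma A.2 with $R=d^{j+2}$ now gives

$$\|v_n-\tilde v_n\|_\infty\le2d^{-j-2}\qquad(n\le N).$$

Interpolate $\tilde v$ linearly in $u$, so that $d\tilde v/du=-K\mu(v_n)$ on $[u_n,u_{n+1}]$. On this interval $\|\tilde v(u)-v_n\|_\infty\le3d^{-j-2}$, and both $\tilde v(u)$ and $v_n$ lie in the tube at $u$. Let $g=\tilde v-v^\circ$. Applying (9) on the segment from $v^\circ$ to $\tilde v$, and the Lipschitz bound from $\tilde v$ to $v_n$,

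$$\frac12\frac d{du}\|g\|_K^2=-\mathbb E\big[g\,(\mu(v_n)-\mu(v^\circ))\big]\le L\|g\|_K^2+Cd^{-j-2}\|g\|_K.$$

Grönwall's inequality yields $\|g\|_K\le CUd^{-j-2}\le C/d$ up to $u_N$. Hence $\|v_N-v^\circ(u_N)\|_\infty<\delta/2$, and the process must have stopped because $u_N>U-1$.

Finally, (10) gives $e^{\kappa_0u_{n+1}}-e^{\kappa_0u_n}\asymp\eta$. So $e^{\kappa_0u_n}\asymp1+\eta n$ for $n\le N$, and $\eta N\ge e^{cU}$. Since $\sigma(v_n(x))\asymp e^{\bar v(u_n)}$ uniformly in $x$, this and (7) prove (4). ∎

**Proof of the corollaries.** For Corollary 1, take $j=0$. If $\mathbb Eq>t^*$, first exchange the two actions, which replaces $(v,m)$ by $(-v,-m)$ and preserves the law of $N_{\theta_0}$. For Corollary 2, the kernel is $(1+\langle x,x'\rangle/d)/2$, so $f_{>1}\equiv0$. With $\beta=0$, the trapping argument for the flow holds with $U=\infty$. ∎

## D Proof of Theorem 2 (Escape Law)

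For large $\lambda$, (B1) holds. Proposition 1(a) and Theorem 1 with $j=\tau_--1$ give the lower bound. For the upper bound, let $\Pi$ be the orthogonal projection onto $V_\tau$.

**Lemma D.1 (No trap at degree $\tau$).** *For each $\lambda\ge\lambda_0(S)$ there is $\gamma>0$ with the following property. If a junta $\varphi$ satisfies $\|\varphi-h\|_\infty\le1$ for some $h\in V_\tau$, and $0\le D(\varphi)\le\lambda$, then*

$$\|\Pi(me^\varphi)\|^2\ge\gamma\,e^{\max\varphi}.$$

*Proof.* In this proof $c,C$ do not depend on $\lambda$. We first find $\psi\in V_\tau$ for which $I(\psi):=\mathbb E[me^\varphi\psi]$ is positive.

Write $Z_E=\mathbb E[e^\varphi\mathbf 1_E]$ for $E\in\{S,B\}$, and put $\rho=Z_S/(\lambda Z_B)$. The bounds on $D$ say that $\rho\le1$ and $(1-\rho)Z_B\le1$. The density $e^\varphi\mathbf 1_E/Z_E$ has relative entropy between $0$ and $k\log2$ from the uniform distribution, so

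$$\mathbb E[e^\varphi\varphi\mathbf 1_E]=Z_E(\log Z_E+O(1)).\tag{11}$$

*Case $\rho\ge1/2$.* By (11), for large $\lambda$,

$$\frac{I(h)}{\lambda Z_B}\ge\rho\log(\rho\lambda)-(1-\rho)\log Z_B-C\ge\frac12\log\frac\lambda2-1-C\ge1.\tag{12}$$

*Case $\rho<1/2$.* Then $Z_B\le2$, so $h\le C$ on $B$. By the Minkowski–Weyl theorem, the polyhedron $\{g\in V_\tau:g\le C\text{ on }B\}$ is the sum of a polytope and the cone $\{\psi\in V_\tau:\psi\le0\text{ on }B\}$. Some $\psi$ in this cone therefore has $\|\psi-\varphi\|_\infty\le C$. Dropping its nonnegative contribution from $B$ and using (11),

$$I(\psi)\ge Z_S(\log Z_S-C).$$

This is positive unless $Z_S\le e^C$. In that event $\varphi\le C$ everywhere, and since $\mathbb E\varphi\ge-1$, also $\|\varphi\|_\infty\le C$. By the definition of $\tau$, a fixed $\psi_0\in V_\tau$ is nonpositive on $B$ and negative somewhere on $B$. Then $I(\psi_0)\ge c\lambda-C>0$.

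Thus $\Pi(me^\varphi)$ never vanishes on the closed set of $\varphi$ in the statement. On that set, $\max\varphi\ge-1$ and $\|\varphi\|_\infty+\|h\|_\infty\le C(2+\max\varphi)$. Compactness proves the lemma on any range where $\max\varphi$ is bounded.

The second case has $Z_B\le2$ and $Z_S\le\lambda$, so it cannot occur for large $\max\varphi$. In the first case, $\lambda Z_B\ge(Z_B+Z_S)/2\ge ce^{\max\varphi}$. Hence (12) gives

$$\|\Pi(me^\varphi)\|\ge\frac{I(h)}{\|h\|}\ge\frac{c\,e^{\max\varphi}}{2+\max\varphi},$$

which proves the lemma for large $\max\varphi$. ∎

**(A second clock.)** Run the flow argument of Appendix C with $j=0$ up to $u=\varepsilon d$. This takes time $e^{O(d)}$. It ends with mean logit $\bar v_1=v_0-\kappa_0\varepsilon d$ and $\|f\|_\infty\le C\varepsilon$.

From there, write $v=\bar v+f$ with $\bar v=\mathbb Ev$, and use the clock $ds=e^{\bar v}dt$. Define

$$\varphi=f-\log(1+e^v),\qquad y=me^\varphi(1-\sigma(v)),\qquad \Gamma=\sum_{T\ne\emptyset}\kappa_{|T|}\,\hat y(T)^2,$$

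and let $\Psi=D(\varphi)=-e^{-\bar v}\,\mathbb E[\sigma(v)m]$. Escape occurs when $\Psi=0$. The flow gives exactly

$$\frac{dv}{ds}=Ky,\qquad \frac{d\bar v}{ds}=\kappa_0\mathbb Ey,\qquad \frac{d\Psi}{ds}=-\Gamma-\kappa_0\,\mathbb Ey\,(\mathbb Ey+\Psi).\tag{13}$$

**(Dissipation.)** Consider the maximal interval starting at $s=0$ on which

$$0<\Psi<\lambda,\qquad \|f_{>\tau}\|_\infty<\tfrac12,\qquad \bar v<\bar v_1+1,\qquad \|f\|_\infty<\sqrt d.\tag{14}$$

These hold initially for small $\varepsilon$, because $0<D(0)<\lambda$. On the interval, $\sigma(v)\le e^{-cd}$ and $e^\varphi\le e^{\sqrt d}$. So $y-me^\varphi$ and the last term of (13) are $O(e^{-cd})$.

Apply Lemma D.1 with $h=f_{\le\tau}$, together with Lemma A.1. For large $d$,

$$\Gamma\ge cd^{-\tau}e^{\max\varphi}\ge cd^{-\tau},\qquad d\Psi/ds\le-\Gamma/2.$$

Therefore $\int\Gamma\,ds\le2\lambda$. The length of the interval and $\int e^{\max\varphi}ds$ are both at most $Cd^\tau$.

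**(The interval ends by escape.)** We check that no other condition in (14) can fail first.

- $\Psi$ decreases, so it stays below $\lambda$.
- $f_{>\tau}$ moves by at most $Cd^{-\tau-1}\int e^{\max\varphi}ds=O(1/d)$.
- We have $d\bar v/ds=-\kappa_0\Psi+O(e^{-cd})$. Hence $\bar v_1-Cd^\tau\le\bar v\le\bar v_1+o(1)$.
- A mean-zero junta has $\max f\ge2^{-k}\|f\|_\infty$. So $\Gamma\ge1$ whenever $\|f\|_\infty\ge\sqrt d/2$, and then $\|df/ds\|\le\sqrt\Gamma\le\Gamma$. Hence $\|f\|_\infty\le\sqrt d/2+C$.

The interval therefore ends with $\Psi=0$. Its duration in training time is $\int e^{-\bar v}ds\le\exp(Cd^\tau)$. Adding the initial $e^{O(d)}$ proves the upper bound. ∎

## E The Report-Level Results in Full

**Proof of Proposition 3.** Let $\mathcal L$ be the expected log loss. It is convex and decreases along the flow. For any $g$,

$$\frac12\frac d{dt}\|z-g\|_K^2=\mathbb E[(z-g)(q-\sigma(z))]\le\mathcal L(g)-\mathcal L(z).$$

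Hence $\mathcal L(z_t)\le\mathcal L(g)+\|z_0-g\|_K^2/(2t)$. Since $z_t$ is a junta, any wrong decision forces

$$\mathcal L(z_t)\ge\ell_0:=2^{-k}\log\frac1{\max(t^*,1-t^*)}.$$

Take for $g$ a fixed multiple of the separating polynomial with $\mathcal L(g)<\ell_0/2$. Lemma A.1 gives $\|z_0-g\|_K^2\le Cd^r$, and the claim follows. ∎

**Proof of Proposition 4.** Write $z=b+f$ with $b=\mathbb Ez$. Put $\bar\pi=\mathrm{softmax}(b)$, $\epsilon=1-\bar\pi_*$, $\bar r_y=\mathbb Er_y$ and $\bar r=\sum_y\bar\pi_y\bar r_y$. Let $\Delta>0$ be the gap between the two largest $\bar r_y$.

Work while $\|f\|_\infty\le\delta$ and $\beta\|z\|_\infty\le\delta$. Every nonzero term of (5) contains the probability of a response other than $*$, and so is $O(\epsilon)$. Therefore

$$\|\dot f\|_\infty\le C\epsilon/d,\qquad |\dot b_y|\le C\epsilon,\qquad \dot b_y=\kappa_0\big[\bar\pi_y(\bar r_y-\bar r)+O(\delta\epsilon)\big].$$

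Whenever $b_*$ is a largest coordinate and $y\ne*$,

$$\begin{aligned}\bar\pi_*(\bar r_*-\bar r)-\bar\pi_y(\bar r_y-\bar r)&=(\bar\pi_*-\bar\pi_y)(\bar r_*-\bar r)+\bar\pi_y(\bar r_*-\bar r_y)\\&\ge\Delta\bar\pi_*\epsilon\ge\Delta\epsilon/|\mathcal Y|.\end{aligned}$$

For small $\delta$, each gap $b_*-b_y$ thus grows at rate at least $c\epsilon$, and $b_*$ remains largest. The odds $o=\sum_{y\ne*}e^{b_y-b_*}\asymp\epsilon$ satisfy $\dot o\le-co^2$. So $\epsilon\le C/(1+t)$, and $1-\pi_*(x)\le e^{2\delta}\epsilon$ for every $x$.

Integrating gives $\|f\|_\infty\le C\log(1+t)/d$ and $\|z\|_\infty\le C\log(1+t)$. Both working conditions therefore persist until time $\exp(c\min\{d,1/\beta\})$. ∎
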